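# Rigidity of Decorrelating Local Space-Time Extensions of Spartan Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Random fields with local interactions are attractive for space-time data because their inverse covariance is a differential operator. Hristopulos and Tsantili extended the Spartan spatial random field to space-time through a first-order Langevin equation. We study how far this construction can be generalized among stationary Gaussian fields whose spectral density is the reciprocal of a polynomial and whose short waves decorrelate at every nonzero time lag. Every such field with Spartan time slices is of first order in time. If it is isotropic, it is either their white-noise model or, when the Spartan polynomial has real roots in $k^2$, a diffusion driven by colored noise. More generally, consider isotropic fields in this class whose slices have spectral density comparable to $(1+k^2)^{-m}$, with $m$ a positive integer. Their median frequency grows at least as $k^2$ if $m\le4$, and at least as $k^{2/m}$ for every $m$. Explicit models show that the first bound fails for every $m\ge5$ and that the exponent $2/m$ is asymptotically optimal. Finally, we construct a field in the class whose slices are exactly local and whose median frequency grows as $k^{4/3}$.

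## 1 Introduction

Space-time covariance models must describe realistic dynamics and remain tractable for large data sets. Local interactions help with the second requirement, since they lead to sparse precision matrices. For a stationary Gaussian field, locality means that the spectral density is the reciprocal of a polynomial, which is also the spectral form of the Markov property [10]. Standard spatial examples are the Whittle–Matérn fields of integer order and the Spartan spatial random fields (SSRFs) [4]. The SSRF energy combines the squares of the field, its gradient and its Laplacian.

Hristopulos and Tsantili [5] used linear response theory to equip the SSRF with dynamics. Their field is local in space-time, its time slices are SSRFs, and its short waves lose memory quickly. It is also rough in time, and its Fourier modes relax without oscillating. One may therefore ask whether higher time derivatives or mixed derivatives yield richer models with the same three properties.

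Earlier work supplies many families of models. Jones and Zhang [6] and Carrizo Vergara, Allard and Desassis [1] derived covariances from evolution equations. Stein [11] pointed out the drawbacks of covariances that are no smoother away from the origin than at it, and constructed models without this defect. The closest construction is that of Lindgren et al. [7], whose fields have Matérn slices and adjustable order in time. These works prescribe an equation or a spectral family and compute its properties. To our knowledge, the converse problem of finding all local dynamics with given slices and decorrelating short waves has not been solved for the SSRF or for Whittle's field.

In statistical physics, Masaoka, Soejima and Watanabe [8] proved that the dynamic exponent is at least two for critical lattice Markov chains with local updates and detailed balance. Their bound concerns long waves and assumes first-order dynamics. The bounds below concern short waves, and the order in time is not prescribed.

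We show that the construction of [5] is rigid. A local field with SSRF slices and decorrelating short waves is necessarily of first order in time, and we list all the isotropic cases. For isotropic fields of the same kind whose slice spectrum decays as $k^{-2m}$, with $m$ a positive integer, the dynamic exponent remains at least two up to $2m=8$. It can be smaller for every $2m\ge10$, and its least value is asymptotic to $2/m$.

Section 2 fixes the notation, and Section 3 defines the class of models. Section 4 analyzes the poles of the spectral density at large wavenumbers. The results are applied to SSRFs in Section 5 and to higher spatial orders in Section 6. Section 7 constructs models that show the limits of the bounds, and Section 8 gives the conclusions.

## 2 Mathematical Preliminaries

Let $X(\mathbf s,t)$ be a real, zero-mean, stationary Gaussian *space-time random field* (STRF) on $\mathbb R^d\times\mathbb R$, with $d\ge1$. It is understood as a generalized field if its variance is infinite. We denote its covariance by $C(\mathbf r,\tau)$ and its spectral density by $S(\mathbf k,\omega)$, and we write $k=\|\mathbf k\|$. The spatial Fourier transform of the covariance is

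$$\tilde C(\mathbf k,\tau)=\frac1{2\pi}\int_{-\infty}^{\infty}d\omega\;\mathrm e^{i\omega\tau}S(\mathbf k,\omega).$$

Thus $\tilde C(\mathbf k,0)$ is the spectral density of each *time slice* $X(\cdot,t)$. The frequency distribution of the mode $\mathbf k$ and its autocorrelation are

$$\pi_{\mathbf k}(\omega)=\frac{S(\mathbf k,\omega)}{2\pi\tilde C(\mathbf k,0)},\qquad R_{\mathbf k}(\tau)=\frac{\tilde C(\mathbf k,\tau)}{\tilde C(\mathbf k,0)}=\int d\omega\;\mathrm e^{i\omega\tau}\pi_{\mathbf k}(\omega).$$

We use $\pi_{\mathbf k}$ both for the density and for the probability measure.

The field is *isotropic* if $S$ depends on $\mathbf k$ only through $k$. In that case, as in dynamic scaling theory [2], the *median frequency* $\Omega(k)$ is defined by

$$\pi_{\mathbf k}\big([-\Omega(k),\Omega(k)]\big)=\tfrac12 .$$

If $\Omega(k)\asymp k^z$, we call $z$ the *dynamic exponent*. Here $f\lesssim g$ means $f\le Kg$ with $K$ independent of $k$ and $\omega$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, these relations refer to large $k$.

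The SSRF has spectral density $1/P(k)$, where

$$P(k)=\frac{1+\eta_1\xi^2k^2+\mu\,\xi^4k^4}{\eta_0\xi^d},\qquad \eta_0,\xi,\mu>0,\quad \eta_1>-2\sqrt\mu. \tag{1}$$

No spectral cutoff is imposed. The white-noise model of [5] is

$$\tilde C(\mathbf k,\tau)=\frac{\mathrm e^{-\Gamma P(k)|\tau|}}{P(k)},\qquad S(\mathbf k,\omega)=\frac{2\Gamma}{\omega^2+\Gamma^2P(k)^2},\qquad\Gamma>0. \tag{2}$$

## 3 Local Interactions in Space and Time

### 3.1 Local Fields and Their Orders

An STRF is *local* if $S=1/Q$ for a real polynomial $Q\ge0$. Since the field is real, $Q(-\mathbf k,-\omega)=Q(\mathbf k,\omega)$. In the isotropic case $Q$ is therefore a polynomial in $k^2$ and $\omega^2$.

The field has *spatial order* $2m$, where $m$ is a positive integer, if

$$\tilde C(\mathbf k,0)\asymp(1+k^2)^{-m}\quad\text{for almost all }\mathbf k\in\mathbb R^d. \tag{3}$$

SSRF slices have spatial order four. A local field is *fully local* if $1/\tilde C(\mathbf k,0)$ is also a polynomial.

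By (3) and Fatou's lemma, $\int d\omega/Q(\mathbf k,\omega)$ is finite for every $\mathbf k$. Hence $Q>0$ everywhere, and

$$Q(\mathbf k,\omega)=c(\mathbf k)\,\omega^{2n}+\text{lower powers of }\omega,\qquad c\not\equiv0,\quad n\ge1 .$$

We call $n$ the *temporal order*. The function $\tilde C(\cdot,\tau)$ is continuous on the set $\{c\ne0\}$, which has full measure. Pointwise statements about the modes refer to this set.

A local field is of *Langevin type* if $Q=W(\mathbf k)|A(\mathbf k,\omega)|^2$, where $W$ is a real polynomial and $A$ is a complex polynomial whose roots in $\omega$ lie in the upper half-plane for all large $k$. This covers stable linear equations of any order in time, driven by noise that is white in time and local in space.

### 3.2 Decorrelation of Short Waves

We call the field *decorrelating* if

$$\lim_{k\to\infty}R_{\mathbf k}(\tau)=0\qquad\text{for every }\tau\ne0. \tag{4}$$

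No rate is required. The model (2) satisfies (4), whereas separable models do not.

Decorrelation prevents the frequency distribution from concentrating. Indeed, for every real $x$,

$$\int d\omega\;\frac{\sin^2((\omega-x)/2)}{((\omega-x)/2)^2}\,\pi_{\mathbf k}(\omega)=\int_{-1}^1d\tau\,(1-|\tau|)\,\mathrm e^{-ix\tau}R_{\mathbf k}(\tau).$$

By dominated convergence, (4) implies

$$\sup_x\;\pi_{\mathbf k}([x-1,x+1])\to0. \tag{5}$$

In the other direction, the density $\pi_{\mathbf k}$ of a local field has at most $2n$ intervals of monotonicity. Integration by parts gives

$$|R_{\mathbf k}(\tau)|\le\frac{2n}{|\tau|}\max_\omega\pi_{\mathbf k}(\omega). \tag{6}$$

### 3.3 Smoothness Away from the Origin

The covariance of a local field is a fundamental solution of the differential operator with symbol $Q$. By Hörmander's characterization of hypoellipticity [3, Section 11.1], it is $C^\infty$ outside the origin if and only if every derivative of $Q$ of positive order is $o(Q)$ as $(\mathbf k,\omega)\to\infty$.

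Suppose that this holds. Letting $\omega\to\infty$ in $\nabla_{\mathbf k}Q/Q$ shows that $c$ is constant. Moreover,

$$\max_\omega\pi_{\mathbf k}\le\int d\omega\,|\pi_{\mathbf k}'|\le\sup_\omega\frac{|\partial_\omega Q|}{Q}\to0\qquad(k\to\infty).$$

By (6), *a local field whose covariance is smooth away from the origin is decorrelating and has constant $c$.*

## 4 Poles of the Spectral Density

Throughout this section the field is local, decorrelating, and of spatial order $2m$. We restrict $\mathbf k$ to a line through the origin on which the top homogeneous part of $c$ does not vanish identically, and we let $k\in\mathbb R$ be the coordinate on that line. This preserves $n$ and $\deg c$.

By the Newton–Puiseux theorem, for large $k>0$,

$$Q(k,\omega)=c(k)\prod_{j=1}^{2n}\big(\omega-\omega_j(k)\big), \tag{7}$$

where the $\omega_j$ are convergent series in decreasing rational powers of $k$ with a common denominator. For such a series, $\deg$ denotes the largest exponent, and $\deg0=-\infty$.

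Write $\omega_j=x_j+iy_j$ with real series $x_j,y_j$. Since $Q>0$, each $y_j$ is nonzero and the roots come in conjugate pairs. We define

$$\rho_j=\deg y_j,\qquad q_j=\deg c+\sum_{l=1}^{2n}\max\{\rho_j,\deg(\omega_l-\omega_j)\}. \tag{8}$$

The number $\rho_j$ is the *damping exponent* of the root.

### 4.1 Dominant Roots

We first find the roots that carry the variance of a mode. The calculation is an elementary case of the estimation of integrals through clusters of roots, as in [9].

If $\deg(\omega_l-\omega_j)\le\rho_j$, then $\rho_l\le\rho_j$. Call $\omega_j$ *narrow* if $\rho_l=\rho_j$ for every such $l$. For a narrow root and any fixed $K$,

$$Q(k,\omega)\asymp k^{q_j}\qquad\text{for real }\omega\text{ with }|\omega-x_j|\le Kk^{\rho_j}. \tag{9}$$

To see this, consider the factors in (7). If $\deg(\omega_l-\omega_j)>\rho_j$, then $|\omega-\omega_l|\asymp|\omega_j-\omega_l|$. Otherwise $|y_l|\le|\omega-\omega_l|\lesssim k^{\rho_j}$, and $|y_l|\asymp k^{\rho_j}$ by narrowness.

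If a root $\omega_l$ is not narrow, another root within distance $O(|y_l|)$ has a smaller damping exponent. Repeating this step leads to a narrow root within distance $O(|y_l|)$ of $\omega_l$.

Now let $\omega$ be real, and let $\omega_j$ be the narrow root nearest to it. Since $|y_l|\le|\omega-\omega_l|$, the preceding observation gives $|\omega-\omega_j|\lesssim|\omega-\omega_l|$ for all $l$. Hence $|x_j-\omega_l|\lesssim|\omega-\omega_l|$ for all $l$. We apply this to every factor of (7) except one pair $\omega_j,\bar\omega_j$, and obtain

$$Q(k,\omega)\gtrsim Q(k,x_j)\,\frac{|\omega-\omega_j|^2}{y_j^2}.$$

Together with (9), this yields

$$\frac1{Q(k,\omega)}\lesssim\sum_{j\text{ narrow}}k^{\rho_j-q_j}\,\frac{|y_j|}{|\omega-\omega_j|^2}. \tag{10}$$

Each Lorentzian $|y_j|/|\omega-\omega_j|^2$ has integral $\pi$. Thus (10) bounds $\tilde C(k,0)$ from above, and (9) gives the matching lower bound. Comparison with (3) shows that

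$$2m=\min_{j\text{ narrow}}(q_j-\rho_j).$$

We call the narrow roots that attain this minimum *dominant*. By (9), a dominant root satisfies $\pi_k([x_j-|y_j|,x_j+|y_j|])\gtrsim1$. In view of (5), this forces $\rho_j>0$.

Let $z$ be the least degree of a dominant root. After division by $\tilde C(k,0)$, the non-dominant terms of (10) have total mass $o(1)$. If $\omega_j$ is dominant and $|\omega|\le\delta k^z$ with $\delta$ small, its Lorentzian is at most $4/|\omega_j|\lesssim k^{-z}$. Hence $\pi_k([-\delta k^z,\delta k^z])\le O(\delta)+o(1)$, which is below $1/2$ for small $\delta$. We have proved the following.

**Lemma 1.** *Dominant roots exist, and each satisfies $\rho_j>0$ and $q_j-\rho_j=2m$. If the field is isotropic and every dominant root has degree at least $z$, then $\Omega(k)\gtrsim k^z$.*

### 4.2 Parity of the Damping Exponent

Fix a dominant root $\omega_1$, and write $\rho=\rho_1$ and $q=q_1$. We show that $\rho$ is an even integer when $m$ is small.

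Let $\alpha$ be the sum of the terms of $\omega_1$ with exponents greater than $\rho$. This is a finite sum with real coefficients and positive exponents. Let $\nu$ be the least common denominator of these exponents, with $\nu=1$ if $\alpha=0$. Then $\alpha(k)=a(k^{1/\nu})$ for a real polynomial $a$.

The polynomial $\theta\mapsto Q(\theta^\nu,a(\theta))$ is positive on the whole real line, so its degree is even. By (9), this degree equals $\nu q$. Since $\rho=q-2m>0$, we obtain

$$\rho\in\tfrac2\nu\mathbb Z,\qquad\rho\ge\tfrac2\nu,\qquad\text{every exponent of }\alpha\text{ is at least }\tfrac3\nu. \tag{11}$$

It remains to exclude $\nu\ge2$. The idea is that fractional exponents force additional roots, which make $q$ too large.

Let $T$ be the automorphism of the field of Puiseux series that multiplies $k^r$ by $\mathrm e^{i\pi r}$. It preserves degrees and sends a polynomial $f(k)$ to $f(-k)$. Since $Q(-k,-\omega)=Q(k,\omega)$, the map $-T$ permutes the roots in (7), with their multiplicities. In the isotropic case, multiplication by $-1$ does so as well. Let $N$ be the size of the orbit of $\alpha$ under the group generated by the available maps.

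Each member $\alpha'$ of this orbit is the initial part of at least two roots, namely the images of $\omega_1$ and $\bar\omega_1$. If $\alpha'\ne\alpha$, these roots differ from $\omega_1$ in degree at least $3/\nu$, by (11). All terms of (8) are nonnegative, so $q\ge2\rho+6(N-1)/\nu$. Therefore

$$2m=q-\rho\ge\frac{6N-4}{\nu}. \tag{12}$$

Under the powers of $T^2$, every member of the orbit has exactly $\nu$ images. Hence $N$ is a multiple of $\nu$. Suppose that $\nu\ge2$. There are two cases.

* If $N\ge2\nu$, then (12) gives $2m\ge12-4/\nu\ge10$.
* If $N=\nu$, then $-T\alpha=T^{2l}\alpha$ for some integer $l$. Thus $(2l-1)r$ is an integer for every exponent $r$ of $\alpha$, and $\nu$ is odd. Now (12) gives $2m\ge6-4/3>4$. In the isotropic case we would also have $-\alpha=T^{2l'}\alpha$ for some $l'$. This would make $-1$ a $\nu$-th root of unity, which is impossible for odd $\nu$.

Consequently $\nu=1$ if $m\le2$, and also if the field is isotropic and $m\le4$. In these cases $\rho$ is an even integer by (11).

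### 4.3 Langevin Equations

For fields of Langevin type, causality gives the same conclusion for every $m$. After conjugation if necessary, $\omega_1$ is a root of $A(k,\cdot)$. Then $T^l\omega_1$ is a root of $A((-1)^lk,\cdot)$, so its imaginary part is positive for large $k$.

Choose $L\ge1$ with $T^L\omega_1=\omega_1$. The average $L^{-1}\sum_{l=0}^{L-1}T^l\omega_1$ consists of the terms of $\omega_1$ with even integer exponents. Its imaginary part is at least $y_1/L$, so it contains the leading term of $y_1$. Hence $\rho$ is an even integer.

Finally, (8) gives $q\ge\deg c+2n\rho$, and so $2m\ge\deg c+(2n-1)\rho$. This completes the proof of the main lemma.

**Lemma 2.** *Suppose that $m\le2$, or that the field is isotropic and $m\le4$, or that it is of Langevin type. Then the damping exponent of every dominant root is an even integer $\rho\ge2$, and*

$$\deg c+2(2n-1)\le2m. \tag{13}$$

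## 5 Space-Time Extensions of SSRFs

Consider a local, decorrelating field of spatial order two or four. By (13), $n=1$ and $\deg c\le2$. In particular $\int d\omega\,\omega^2S(\mathbf k,\omega)=\infty$, so the field is not mean-square differentiable in time. Assume now that $\tilde C(\mathbf k,0)=1/P(k)$, with $P$ given by (1).

### 5.1 Isotropic Extensions

In the isotropic case $Q=c\,\omega^2+a$, where $a$ and $c$ are polynomials in $k^2$. Integration over $\omega$ gives $4ac=P^2$ and

$$\tilde C(\mathbf k,\tau)=\frac{\mathrm e^{-\mathcal L(k)|\tau|}}{P(k)},\qquad\mathcal L=\sqrt{a/c}=\frac P{2c}. \tag{14}$$

If $c$ is constant, this is (2). Otherwise $c$ is linear in $k^2$. It divides $P^2$, and hence it divides $P$. Thus $P$ has real roots as a polynomial in $k^2$, which by (1) means $\eta_1\ge2\sqrt\mu$. In this range,

$$P(k)=\frac{(1+\lambda_+\xi^2k^2)(1+\lambda_-\xi^2k^2)}{\eta_0\xi^d},\qquad\lambda_\pm=\frac{\eta_1\pm\sqrt{\eta_1^2-4\mu}}2,$$

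and $\mathcal L$ is a positive multiple of one of the two factors. Conversely, each of these choices makes $Q=P(\omega^2+\mathcal L^2)/(2\mathcal L)$ a polynomial and satisfies (4).

### 5.2 Extensions with Smooth Covariance

We next drop isotropy and assume that $C$ is smooth away from the origin. By Section 3.3, the field is decorrelating and $c$ is constant. Put $\Gamma=1/(2c)$. Completing the square and matching $\tilde C(\mathbf k,0)$ gives

$$Q=\frac{(\omega-g(\mathbf k))^2+\Gamma^2P(k)^2}{2\Gamma}, \tag{15}$$

where $g$ is a real polynomial. It is odd because the field is real.

At $\omega=g+\Gamma P$ we have $\nabla_{\mathbf k}Q/Q=(\Gamma\nabla P-\nabla g)/(\Gamma P)$, and this must tend to zero. Thus $\deg g\le4$, and oddness gives $\deg g\le3$.

Conversely, for such $g$ we have $Q\asymp(1+|\omega|+k^4)^2$ everywhere. Every derivative of $Q$ of positive order is $O((1+|\omega|+k^4)^{7/4})$, so the covariance is smooth away from the origin. This proves the classification.

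**Theorem 1.** *Let $d\ge1$, and let $P$ be given by (1).*

*(a) Every local, decorrelating STRF of spatial order two or four has temporal order one. It is not mean-square differentiable in time.*

*(b) The isotropic, local, decorrelating STRFs with slice spectrum $1/P$ are exactly the fields (14) with, for some $\Gamma>0$,*

$$\mathcal L=\Gamma P,\qquad\text{or}\qquad\mathcal L=\Gamma\,(1+\lambda_\pm\xi^2k^2)\ \text{ when }\ \eta_1\ge2\sqrt\mu .$$

*(c) The local STRFs with slice spectrum $1/P$ whose covariance is $C^\infty$ away from the origin are exactly the fields (15), with $\Gamma>0$ and $g$ an odd real polynomial of degree at most three. The isotropic ones are the fields (2).*

The second family in (b) is a diffusion driven by colored noise, an instance of the general formula in [5, Section 6]. For $\eta_1=2\sqrt\mu$ it is the diffusion model of [7]. The polynomial $g$ in (c) adds advection and third-order dispersion.

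### 5.3 The Role of the Assumptions

Decorrelation cannot be omitted from (a) and (b). Up to constant factors, the separable symbols $P(k)(1+\omega^2)^n$ and the damped-wave symbol $(\omega^2-P)^2+\omega^2$ all give SSRF slices.

The exact decay exponent of the slices also matters. The symbol $\omega^{2n}+P(k)$ defines a decorrelating field of any temporal order $n$. Its slice spectrum is proportional to $P^{-1+1/(2n)}$, which decays as $k^{-4+2/n}$. Thus rigidity holds at the exponent four but fails at exponents arbitrarily close to it.

## 6 Lower Bounds for the Dynamic Exponent

Let the field be isotropic, local, decorrelating, and of spatial order $2m$. If $m\le4$, or if the field is of Langevin type, then every dominant root has degree at least $\rho\ge2$ by Lemma 2. Lemma 1 then gives $\Omega(k)\gtrsim k^2$, and (13) gives $2n-1\le m$.

For general $m$, we show that every dominant root $\omega_1$ has degree $\beta\ge2/m$. We use the notation of Section 4.2. If $\alpha=0$, then $\nu=1$ and $\beta=\rho\ge2$ by (11).

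Otherwise $\beta=\deg\alpha>\rho$. Write $\beta=v/u$ in lowest terms. Let $\ell$ be the number of roots with the same leading term as $\omega_1$. These include $\bar\omega_1$, so $\ell\ge2$.

The maps $T$ and $-1$ multiply this leading term by $\mathrm e^{i\pi v/u}$ and $-1$, which generate all the $2u$-th roots of unity. At least $(2u-1)\ell$ further roots therefore differ from $\omega_1$ in degree $\beta$. By (8),

$$2m=q-\rho\ge(\ell-1)\rho+(2u-1)\ell\beta>(2u-1)\,\ell\beta. \tag{16}$$

To bound $\ell\beta$ from below, let $\gamma$ be the degree of $Q$ in $k$, which is even. For $|\omega|\le1$ we have $Q\lesssim k^\gamma$, so $\pi_k([-1,1])\gtrsim k^{2m-\gamma}$. By (5), $\gamma\ge2m+2$. Expanding (7) also gives

$$\gamma\le\deg c+\sum_l\max\{0,\deg\omega_l\}.$$

We compare this sum with (8). Each of the $\ell$ roots that share the leading term of $\omega_1$ contributes $\beta$ here and at least $\rho$ in (8). Every other root satisfies

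$$\deg(\omega_l-\omega_1)=\max\{\beta,\deg\omega_l\}\ge\max\{0,\deg\omega_l\}.$$

Hence $q\ge\gamma-\ell\beta+\ell\rho$. It follows that $2m=q-\rho>2m+2-\ell\beta$, that is, $\ell\beta>2$.

Substitution in (16) gives $m>2u-1$. Both sides are integers, so $u\le m/2$ and $\beta\ge1/u\ge2/m$. With Lemma 1, this proves the following bounds.

**Theorem 2.** *Consider an isotropic, local, decorrelating STRF of spatial order $2m$.*

*(a) If $m\le4$, or if the field is of Langevin type, then $\Omega(k)\gtrsim k^2$ and $2n-1\le m$.*

*(b) For every $m\ge1$, $\Omega(k)\gtrsim k^{2/m}$.*

Part (a) is sharp. Whenever $2n-1\le m$, the symbol $(1+k^2)^{m-2n+1}[\omega^2+(1+k^2)^2]^n$ from [7] gives a field of Langevin type with spatial order $2m$ and $\Omega\asymp k^2$.

## 7 Models with Slow Dynamics

The examples below have a resonance whose width grows with $k$. Let $Q>0$ be isotropic. Suppose there are positive functions $\omega_*$, $b$ and $M$ of $k$, with $b\to\infty$ and $b/\omega_*\to0$, such that

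$$Q\gtrsim M\left(1+\frac{(\omega-\omega_*)^2}{b^2}\right)\ \text{ for }\omega\ge0,\qquad Q\lesssim M\ \text{ for }|\omega-\omega_*|\le b. \tag{17}$$

Integration gives $\tilde C(k,0)\asymp b/M$ and $\max\pi_k\lesssim1/b$. The field is therefore decorrelating by (6). The set where $\big||\omega|-\omega_*\big|>Kb$ has probability $O(1/K)$, so $\Omega\sim\omega_*$.

### 7.1 A Model of Spatial Order Ten

Take

$$Q=(\omega^4-k^6)^2+\omega^2k^8+1, \tag{18}$$

and put $\omega_*=k^{3/2}$. For $\omega\ge0$ we have $|\omega^4-k^6|\ge k^{9/2}|\omega-\omega_*|$. For $|\omega-\omega_*|\le k$, the first term of (18) is $O(k^{11})$ and the second is comparable to $k^{11}$.

Thus (17) holds with $b=k$ and $M=k^{11}$. The field has spatial order ten and dynamic exponent $3/2$.

### 7.2 Asymptotically Optimal Models

Let $p\ge5$ satisfy $p\equiv5\pmod6$. Define the positive integers

$$u=(p-2)^2,\qquad m=2p(p-1)-1,\qquad l=up-\frac{p-3}2,$$

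$$h=\frac{2(p+1)}3,\qquad a=(m-h)u+\frac{p-2}3 .$$

Since $h$ is even, the following polynomial $Q$ is positive:

$$F=\omega^{2u}-k^2,\qquad G=F^p-\omega^{2l},\qquad Q=G^{2p-2}+\omega^{2a}F^h+1. \tag{19}$$

It is monic in $\omega$, of degree $2u(m+1)$. Put $x=k^{1/u}$ and $\lambda=2l/p=2u-1+3/p<2u$. Direct substitution gives

$$(2p-2)\left(2l-\frac1p\right)=2a+h\lambda=2mu+\frac2p. \tag{20}$$

We verify (17) with $b=x^{2/p}$ and $M=x^{2mu+2/p}$. For $\omega\ge0$ let $H=F-\omega^\lambda$. Since $p$ is odd,

$$|G|\asymp|H|\,(|F|+\omega^\lambda)^{p-1}.$$

For $\omega\le x/2$ we have $-H\ge-F\asymp x^{2u}$. For $\omega\ge x/2$ we have $\partial_\omega H\gtrsim x^{2u-1}$. Hence $H$ has exactly one positive zero $\omega_*$, and $\omega_*\sim x$. The same two cases show that, for all $\omega\ge0$,

$$|H|\gtrsim x^{2u-1}|\omega-\omega_*|,\qquad|F|+\omega^\lambda\gtrsim x^\lambda .$$

It follows that $|G|\gtrsim x^{2l-1/p}|\omega-\omega_*|/b$. By (20), the first term of $Q$ gives the lower bound in (17) when $|\omega-\omega_*|\ge b$.

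When $|\omega-\omega_*|\le b$, we have $|H|\lesssim x^{\lambda-1/p}$. Therefore $F\sim x^\lambda$ and $|G|\lesssim x^{2l-1/p}$. By (20), the first term of $Q$ is $O(M)$ and the second is comparable to $M$. This proves (17).

Since $b/M=k^{-2m}$, the field has spatial order $2m$. Its dynamic exponent is $1/u=(p-2)^{-2}$.

Multiplying $Q$ by $1+k^2$ raises $m$ by one and leaves $\pi_k$ unchanged. For $5\le m<39$ we start from (18). For $m\ge39$ we start from (19), with the largest admissible $p$ such that $2p(p-1)-1\le m$. This choice gives $(p-2)^2=m/2-O(\sqrt m)$.

### 7.3 A Fully Local Model

For the preceding models we have shown only that the slice spectrum satisfies (3). We now construct a field with dynamic exponent $4/3$ whose slices are exactly local. The task is to make the frequency integral a rational function of $k^2$, although the poles involve cube roots.

Let $w=\theta^3$, and consider the fields of rational functions $\mathbb K=\mathbb R(w)\subset\mathbb E=\mathbb R(\theta)$. The index $\zeta$ runs over the cube roots of unity, and all estimates refer to $\theta\to+\infty$. For a real polynomial $\varepsilon(\theta)=\theta^{-1}+O(\theta^{-2})$ in $1/\theta$, define

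$$B(\theta,s)=(s+\theta^2\varepsilon(\theta))^2+\theta^4,\qquad V(s)=\prod_\zeta B(\zeta\theta,s)\in\mathbb K[s],\qquad A_0(s)=\left(1+\frac sw\right)^{12}.$$

The twelve roots of $V(s)V(-s)$ are $\zeta^2\theta^2(\pm i\pm\varepsilon(\zeta\theta))$. They form six pairs centered at $\pm i\zeta^2\theta^2$, and their mutual distances are $\gtrsim\theta$. Each of the two pairs with $\zeta=1$ has one root on either side of the imaginary axis. Each other pair lies in one open half-plane, at distance $\asymp\theta^2$ from that axis.

#### 7.3.1 Approximate rationality

Let $J_\zeta$ be the sum of the residues of $1/[V(s)V(-s)A_0(s)A_0(-s)]$ at the roots of $B(\zeta\theta,s)B(\zeta\theta,-s)$ in the left half-plane. The substitution $s=\theta^2\sigma$ shows that $\theta^{22}J_\zeta$ is a fixed rational function of four variables: $1/\theta$ and the three values $\varepsilon(\zeta'\theta)$.

For $\zeta\ne1$, this function is a contour integral around a whole pair, so it is regular at the origin of these variables. For $\zeta=1$, the two roots are $\sigma=-\varepsilon\pm i$. Each contributes $1/(8\varepsilon)$ times a regular function whose value at the origin is $\prod_{\zeta\ne1}(\zeta^4-1)^{-2}=1/9$. Therefore $J=\sum_\zeta J_\zeta$ satisfies

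$$36\,w^7J=\frac{\Phi}{\theta\,\varepsilon(\theta)}, \tag{21}$$

where $\Phi$ is a fixed rational function of the four variables, regular and equal to one at the origin. For real $\theta$ we have $J_{\bar\zeta}=\overline{J_\zeta}$, so $J\in\mathbb E$.

Suppose that (21) equals $1+\kappa\theta^{-j}+O(\theta^{-j-1})$, with $j\ge1$. Adding $\kappa\theta^{-j-1}$ to $\varepsilon$ changes $\Phi$ only by $O(\theta^{-j-1})$, while the change in the denominator cancels the term $\kappa\theta^{-j}$. After finitely many such steps,

$$36\,w^7J=1+O(\theta^{-100}). \tag{22}$$

We fix this choice of $\varepsilon$.

#### 7.3.2 Exact rationality

Define the $\mathbb K$-linear map

$$\Lambda:\mathbb E\to\mathbb E,\qquad(\Lambda f)(\theta)=\sum_\zeta f(\zeta\theta)J_\zeta(\theta).$$

We have $J_1\asymp\theta^{-21}$, and the other $J_\zeta$ are $O(\theta^{-22})$. Thus $\Lambda$ lowers the degree in $\theta$ by exactly $21$. It is injective, and hence bijective because $\dim_{\mathbb K}\mathbb E=3$. Let $f=\Lambda^{-1}(w^{-7}/36)$. Since $\Lambda1=J$, (22) gives $f=1+O(\theta^{-100})$.

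Let $\Delta(s)$ be the polynomial of degree at most eleven determined by

$$\Delta=\left(\frac1{f(\zeta\theta)}-1\right)A_0\ \text{ at the roots of }B(\zeta\theta,s),\qquad\Delta=0\ \text{ at the roots of }V(-s).$$

These data are invariant under $\theta\mapsto\zeta\theta$ and under complex conjugation. Hence $A=A_0+\Delta$ belongs to $\mathbb K[s]$.

Lagrange's formula gives $|\Delta(s)|\lesssim\theta^{-100}(w/\theta)^{11}=\theta^{-78}$ for $|s|\le2w$. The coefficients of $A(w\sigma)$ therefore converge to those of $(1+\sigma)^{12}$. All roots of $A$ have the form $-w(1+o(1))$.

Now put

$$Q_0=V(s)V(-s)A(s)A(-s),\qquad s=i\omega .$$

This is an element of $\mathbb K[\omega^2]$, and it is positive for real $\omega$ and large $w$. The integral $I=(2\pi)^{-1}\int d\omega/Q_0$ is the sum of the residues of $1/Q_0$ in the half-plane $\operatorname{Re}s<0$. These are of two kinds.

* At each root of $B(\zeta\theta,s)B(\zeta\theta,-s)$ we have $A(s)A(-s)=A_0(s)A_0(-s)/f(\zeta\theta)$. These poles are simple, so their total contribution is $\Lambda f=w^{-7}/36$.
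* The polynomial $A(s)$ is coprime to the other factors of $Q_0$, and all its roots lie in the left half-plane. By partial fractions over $\mathbb K$, their residues sum to an element of $\mathbb K$.

Hence $I=I_1(w)/I_2(w)$ for real polynomials $I_1,I_2$. Let $D(w)$ be a common denominator of the coefficients of $Q_0$. We choose all three polynomials positive for large $w$, and set

$$Q=D\,I_1\,Q_0,\qquad w=w_0+k^2,$$

with $w_0$ sufficiently large. Then $Q$ is a positive polynomial in $k^2$ and $\omega^2$, and $\tilde C(k,0)=1/(DI_2)$. The field is fully local.

It remains to check (17). For $\omega\ge0$, the pair of roots near $i\theta^2$ contributes the factor $(\omega-\theta^2)^2+\theta^4\varepsilon^2$ to $Q_0$. The other ten roots of $V(s)V(-s)$ are at distance $\gtrsim\theta^2$ from $i\omega$, and at distance $\asymp\theta^2$ when $|\omega-\theta^2|\le\theta$. Also $|A(i\omega)|\asymp(1+\omega/w)^{12}$. Thus (17) holds with $\omega_*=\theta^2$, $b=\theta$ and $M=DI_1\theta^{22}$. Since $\theta^2\sim k^{4/3}$, the dynamic exponent is $4/3$.

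The three constructions establish the following result.

**Theorem 3.** *Let $d\ge1$.*

*(a) For every $m\ge5$ there is an isotropic, local, decorrelating STRF of spatial order $2m$ with $\Omega(k)\asymp k^{z_m}$, where*

$$z_m\le\frac32\qquad\text{and}\qquad z_m=\frac2m\left(1+O(m^{-1/2})\right).$$

*(b) For some $m$ there is an isotropic, fully local, decorrelating STRF of spatial order $2m$ with $\Omega(k)\asymp k^{4/3}$.*

By Theorem 2(a), none of these fields is of Langevin type.

## 8 Conclusions

The relaxation dynamics of [5] was introduced as a modelling choice. Theorem 1 shows that it is forced among isotropic local fields with SSRF slices whose covariance is smooth away from the origin. If only decorrelation of short waves is required, the sole alternative is a diffusion with colored noise, available when $\eta_1\ge2\sqrt\mu$. A stationary Gaussian extension of the SSRF that is mean-square differentiable in time must give up either locality or decorrelation.

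For isotropic, local, decorrelating fields of spatial order $2m$, the bound $\Omega\gtrsim k^2$ holds throughout the class exactly when $2m\le8$. The least dynamic exponent in the class is $(2+o(1))/m$ as $m\to\infty$.

Exact locality of the slices does not restore the bound $\Omega\gtrsim k^2$ at all orders. We have not determined the least spatial order of a fully local counterexample, which is at least ten by Theorem 2. We also do not know whether the exponent $2/m$ remains asymptotically optimal among fully local fields.
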